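# A Short Proof of Regularity for Gibbs Sampling with Deterministic Dependencies in $\mathcal{ALH}^-$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gries and Möller showed that Gibbs sampling for a Markov Description Logic knowledge base over a finite closed domain is regular, provided that the deterministic axioms lie in the cycle-free language $\mathcal{ALH}^-$ and there are no deterministic assertions. We prove this theorem by one short induction on the number of atoms on which two states differ. The proof needs no tree of states, no path to the all-false state and no graph on literals, and it gives an explicit number of steps. It also covers functional roles and possibly negated atomic assertions, as long as the deterministic knowledge is consistent.

## 1 Introduction

Markov logic [2] makes a world less probable when it violates a formula of positive weight. An ontology also contains strict axioms, which exclude worlds altogether. These are a difficulty for Gibbs sampling [3], which changes one atom at a time and may be unable to pass between the remaining worlds (cf. [4]).

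In [1, Theorem 1], Gries and Möller show that this does not happen for strict axioms in the Description Logic (DL) $\mathcal{ALH}^-$, in the absence of strict assertions. They order the $n$ ground atoms and arrange all $2^n$ states in a tree rooted at the all-false state. They then observe that the parent of a state satisfying the axioms satisfies them as well. This gives connectivity. The passage to a common number of sampling steps, which regularity requires, is left to the reader.

Connectivity also follows from work on Boolean satisfiability. For Horn formulas, it can be decided through locally minimal solutions and self-implicating sets [5, 6]. Closest to our argument is the treatment of 2-CNF formulas by Gopalan, Kolaitis, Maneva and Papadimitriou [5, Lemma 4.9], to which we owe the idea of flipping an extremal variable among those on which two solutions differ. To apply their argument here, one forms the implication graph on all $2n$ literals, including the edges for contrapositives and disjointness, proves that it has no cycle, and afterwards passes from connectivity to regularity.

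In this paper, we shorten the argument by working from both ends of the desired path. The induction only ever *deletes* an atom, from whichever of the two states contains it. A deletion cannot violate disjointness, so the given taxonomy replaces the graph on literals. The same induction counts the sampling steps, so no separate argument about aperiodicity is needed. Our contribution is this simplification, and the proof uses none of the results above.

Sects. 2 to 4 fix the notation for states, knowledge bases and the sampler. Sect. 5 contains the proof and an extension, and Sect. 6 concludes.

## 2 Preliminaries

As in [1], the domain is a fixed finite set of constants. Hence there are finitely many ground atoms $A(i)$ and $R(i,j)$. Let $n \geq 1$ be their number. A *state* assigns a truth value to each ground atom, and we identify it with the set $\boldsymbol{x}$ of its true atoms. The letters $a, b$ denote ground atoms.

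## 3 Markov Description Logics

**Definition 1 ([1]).** *A Markov DL knowledge base $KB_M$ consists of deterministic axioms $\mathcal{T}_{det}$, deterministic assertions $\mathcal{A}_{det}$, and further axioms $\mathcal{T}_w$ and assertions $\mathcal{A}_w$ that carry real weights.*

Grounding turns $KB_M$ into finitely many deterministic and weighted clauses. We call a state *legal* if it satisfies all deterministic clauses. Let $w(\boldsymbol{x})$ be the total weight of the weighted clauses satisfied by $\boldsymbol{x}$. If a legal state exists, the distribution of $KB_M$ is

$$P(\boldsymbol{x}) = \begin{cases} \exp(w(\boldsymbol{x}))/Z, & \text{if } \boldsymbol{x} \text{ is legal,} \\ 0, & \text{otherwise,} \end{cases} \tag{1}$$

where $Z$ normalizes. Thus, whatever the weighted part is, exactly the legal states have positive probability.

Table 1 lists the axioms of $\mathcal{ALH}^-$, for atomic concepts $A, B$ and atomic roles $R, S$. The language forbids terminological cycles, so no chain of concept inclusions or of role inclusions leads from a name back to itself. The empty state satisfies all clauses in the table, so (1) is defined when $\mathcal{A}_{det}$ is empty.

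**Table 1.** Axioms of $\mathcal{ALH}^-$ and their ground clauses

| Axiom | Ground clauses |
|---|---|
| $A \sqsubseteq B$ | $\neg A(i) \vee B(i)$ |
| $R \sqsubseteq S$ | $\neg R(i,j) \vee S(i,j)$ |
| $\exists R.\top \sqsubseteq A$ | $\neg R(i,j) \vee A(i)$ |
| $\top \sqsubseteq \forall R.A$ | $\neg R(i,j) \vee A(j)$ |
| $A \sqsubseteq \neg B$ | $\neg A(i) \vee \neg B(i)$ |

We call $b$ a *predecessor* of $a$ if $\neg b \vee a$ is a deterministic ground clause. *The predecessor relation has no cycle.* Indeed, a concept atom is never a predecessor of a role atom, so a cycle would use only concept inclusions or only role inclusions.

## 4 Gibbs Sampling on Legal States

In a legal state $\boldsymbol{x}$, a Gibbs *step* at the atom $a$ chooses between $\boldsymbol{x} \cup \{a\}$ and $\boldsymbol{x} \setminus \{a\}$ with probabilities proportional to $P$. As in [1], the atoms are visited repeatedly in an arbitrary fixed order. A *round* consists of $n$ consecutive steps, one at each atom. We use a single property of the sampler:

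> $(\ast)$ If two legal states differ on at most one atom, then one round leads from either to the other with positive probability.

To see this, let the round flip the differing atom, if there is one, and keep every other value. Each of these choices results in a legal state and so has positive probability by (1).

One may instead select the atom for each step at random, with fixed positive probabilities. Then $(\ast)$ holds with a single step as a round, and everything below applies as well.

## 5 Regularity with Deterministic Dependencies

**Definition 2 ([1]).** *A chain is regular with respect to deterministic dependencies $\boldsymbol{D}$ if, for some $v$, it can move from any state satisfying $\boldsymbol{D}$ to any state satisfying $\boldsymbol{D}$ in exactly $v$ steps with positive probability.*

**Theorem 1.** *If $\mathcal{T}_{det}$ is in $\mathcal{ALH}^-$ and $\mathcal{A}_{det}$ is empty, then the Gibbs chain of $KB_M$ is regular with respect to $\mathcal{T}_{det}$. More precisely, if legal states $\boldsymbol{x}, \boldsymbol{y}$ differ on at most $k$ atoms, then exactly $k$ rounds lead from either to the other with positive probability.*

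Regularity is the case $k = n$. It gives $v = n^2$ steps for a fixed order and $v = n$ steps for random selection.

*Proof.* We use induction on $k$. If $\boldsymbol{x} = \boldsymbol{y}$, which includes the case $k = 0$, the chain can stay in place by $(\ast)$. Otherwise, since there are no cycles, one of the atoms on which $\boldsymbol{x}$ and $\boldsymbol{y}$ differ has no predecessor among these atoms. Call it $a$, and assume by symmetry that $a \in \boldsymbol{x} \setminus \boldsymbol{y}$.

Deleting $a$ from $\boldsymbol{x}$ can only falsify a clause $\neg b \vee a$. For such a clause, $b \notin \boldsymbol{y}$ because $\boldsymbol{y}$ is legal, and hence $b \notin \boldsymbol{x}$ by the choice of $a$. So $\boldsymbol{x} \setminus \{a\}$ is legal. This state is linked in both directions to $\boldsymbol{x}$ in one round by $(\ast)$, and to $\boldsymbol{y}$ in $k-1$ rounds by induction. □

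*Example 1.* Let $\mathcal{T}_{det} = \{Cat \sqsubseteq Pet,\ Dog \sqsubseteq Pet,\ Cat \sqsubseteq \neg Dog\}$. To link $\{Cat(i), Pet(i)\}$ and $\{Dog(i), Pet(i)\}$, the proof deletes $Cat(i)$ from the first state and $Dog(i)$ from the second. The two ends meet in $\{Pet(i)\}$.

As the example illustrates, an atom on which the two states agree is never changed. This bears on the conclusion of [1], which asks about deterministic assertions, functional roles and transitive roles.

**Corollary 1.** *Let $\mathcal{T}_{det}$ be an $\mathcal{ALH}^-$ terminology together with functionality axioms for atomic roles, where distinct constants denote distinct individuals. Let $\mathcal{A}_{det}$ consist of ground atoms and negated ground atoms, and assume that a legal state exists. Then the Gibbs chain is regular with respect to $\mathcal{T}_{det} \cup \mathcal{A}_{det}$, with the same $v$.*

*Proof.* The new clauses have the forms $\neg R(i,j) \vee \neg R(i,j')$ with $j \neq j'$, $\neg b$, and $b$. They create no predecessors, so we only have to check that $\boldsymbol{x} \setminus \{a\}$ in the proof above satisfies them. Clauses of the first two forms survive any deletion. A clause of the third form has $b \neq a$, because $\boldsymbol{y}$ is legal and $a \notin \boldsymbol{y}$. □

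*Example 2.* Transitive roles cannot be admitted in general. Let the only deterministic axiom be the transitivity of $R$, on at least three constants, and start with all atoms $R(i,j)$ true. Each of them is forced by $R(i,l)$ and $R(l,j)$ for some $l \notin \{i,j\}$. No step can delete any of them, so the chain never reaches the empty state, although that state is legal.

## 6 Conclusion

The theorem of Gries and Möller follows from one observation: a most specific atom on which two legal states differ can be deleted from the state that contains it. This yields regularity after $n$ rounds, for all real weights and every sampling order. The observation remains valid for functional roles and possibly negated atomic assertions in a consistent knowledge base, whereas transitive roles can destroy regularity. The bound of $n$ rounds concerns positivity of transition probabilities only. The speed of convergence depends on the weights and is not addressed here.
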